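# On uniqueness and local Lipschitz stability of equilibria in nondegenerate oligopolistic markets with costs of change: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns a single-commodity Cournot market with bounded productions, smooth convex production costs, concave industry revenue and nonsmooth convex costs of change. The main theorem of Outrata and Valdman asserts that the equilibrium of this market is unique and depends on the parameters in a locally Lipschitzian way. As printed in their preprint, the theorem lacks a hypothesis. We prove it assuming in addition that the inverse demand function is nonincreasing and that the smooth part of each objective has a positive second derivative in the firm's own production. The proof adds up the optimality conditions of the expanding firms and applies the mean value theorem once. Examples show that neither additional assumption can be dropped.

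## 1 Introduction

Suppose that several firms supply one commodity to a market and that each of them pays for any departure from its previous production. When input prices or the demand change, one wants to know that the new Cournot-Nash equilibrium is unique and that it moves at most proportionally to the change of the data. This is the content of the main theorem of Outrata and Valdman [7, Theorem 2].

Their proof obtains existence from the Nash theorem and quotes from [6, Lemma 12.2] the positive definiteness of a nonsymmetric Jacobian. Stability is then derived via second-order subdifferentials, a coderivative criterion for the Aubin property and two localization theorems. This last part can be shortened by the classical estimate for strongly monotone variational inequalities, cf. Dafermos [2], but the positive definiteness must still be proved. For local sensitivity results covering Cournot equilibria see also [1].

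We dispense with positive definiteness altogether. Given two equilibria, we add up the optimality conditions of those firms which produce more in the equilibrium with the larger total. The sum is controlled by one scalar inequality, and this yields uniqueness and Lipschitz continuity at once. No fixed-point theorem, matrix analysis or coderivative is needed.

Two ingredients are borrowed. Summation over the expanding firms is a device from uniqueness proofs for Cournot equilibria. To our knowledge the closest work is that of von Mouche and Quartieri [3, 4], who in [4] simplified the uniqueness theorem of Murphy, Sherali and Soyster [5]. The convex programs in our existence proof come from [5]. Our contribution is the quantitative form of the summation (Lemma 1), which makes a separate stability theory unnecessary.

The statement of [7, Theorem 2] needs a correction: under its assumptions (S1)–(S3) alone it is false (Example 1). We add two assumptions.

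- (S4) says that the inverse demand function is nonincreasing. This follows from (S2) whenever that function is nonnegative or convex.
- (S5) says that the *diagonal* of the Jacobian is positive. This is strictly weaker than the positive definiteness used in [7] (Example 4), and it is necessary in the sense of Proposition 3.

Further, "Lipschitzian" must be understood locally, as in the introduction of [7] (Example 3).

Section 2 recalls two facts about convex functions of one variable. In Section 3 we describe the market and prove existence and the basic estimate. Section 4 contains the main theorem and two complements. Section 5, which the proof does not use, examines the assumptions.

For $x\in\mathbb R^l$ we write $T(x)=\sum_i x_i$ and $\|x\|_1=\sum_i|x_i|$. A prime denotes the derivative with respect to the last (scalar) variable, and parameters are omitted when they are fixed.

## 2 Background from convex analysis

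Let $C\subset\mathbb R$ be a compact interval and $q:\mathbb R\to\mathbb R$ a convex function. Let $\tilde q$ equal $q$ on $C$ and $+\infty$ elsewhere. Its subdifferential is empty outside $C$, and for $\xi\in C$ it is

$$\partial\tilde q(\xi)=\{u\mid q(\eta)\ge q(\xi)+u(\eta-\xi)\ \text{ for all }\eta\in C\}.$$

We need two standard facts.

**(F1)** If $g$ is differentiable and convex on $C$, then $\xi$ minimizes $g+q$ over $C$ if and only if $-g'(\xi)\in\partial\tilde q(\xi)$.

**(F2)** If $\xi<\eta$, $u\in\partial\tilde q(\xi)$ and $v\in\partial\tilde q(\eta)$, then $u\le v$.

The first is the usual optimality condition. The second follows by adding the inequalities defining $u$ and $v$.

## 3 Market model: Existence and a basic estimate

There are $l$ firms and a parameter $p=(p_1,p_2)$ from the open set $\mathcal B=\mathcal B_1\times\mathcal B_2\subset\mathbb R^{m_1}\times\mathbb R^{m_2}$. Given the productions of its rivals, firm $i$ chooses $x_i\in A_i$ so as to minimize $f_i(p,x)+q_i(x_i)$, where

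$$f_i(p,x)=c_i(p_1,x_i)-x_i\,\pi(p_2,T(x)).$$

Here $c_i$ is the production cost, $\pi$ the inverse demand function and $q_i$ the cost of change. In [7] one has $q_i(x_i)=\beta_i|x_i-a_i|$ with $\beta_i\ge0$ and $a_i\in A_i$. We admit any convex $q_i:\mathbb R\to\mathbb R$.

Put $A=A_1\times\dots\times A_l$ and let $S(p)\subset A$ be the set of Nash equilibria. The assumptions of [7] are the following.

**(S1)** Each $c_i$ is twice continuously differentiable on $\mathcal B_1\times\mathcal D_i$ for some open $\mathcal D_i\supset A_i$, and is convex in $x_i$.

**(S2)** $\pi$ is twice continuously differentiable on $\mathcal B_2\times(0,\infty)$, and $\vartheta\pi(p_2,\vartheta)$ is concave in $\vartheta$.

**(S3)** The sets $A_i\subset[0,\infty)$ are nonempty compact intervals, and at least one of them does not contain $0$.

In particular $T>0$ on $A$. With $\pi$ and its derivatives evaluated at $T(x)$, define

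$$F_i=\frac{\partial f_i}{\partial x_i}=c_i'-\pi-x_i\pi',\qquad e_i=\frac{\partial^2 f_i}{\partial x_i^2}=c_i''-2\pi'-x_i\pi'',\qquad d_i=c_i''-\pi'.$$

Put $F=(F_1,\dots,F_l)$ and $\mu=\min_i\min\{d_i,e_i\}$. All these are continuous functions of $(p,x)\in\mathcal B\times A$. Our additional assumptions are the following.

**(S4)** $\pi(p_2,\cdot)$ is nonincreasing for every $p_2\in\mathcal B_2$.

**(S5)** (Nondegeneracy.) $e_i>0$ on $\mathcal B\times A$ for every $i$.

Concavity of the revenue enters the proof only through the inequality

$$2\pi'(\vartheta)+\xi\,\pi''(\vartheta)\le0\qquad\text{for }\vartheta>0,\ \ \xi\in[0,\vartheta].\tag{1}$$

Its left-hand side is affine in $\xi$, so it suffices to check the endpoints. At $\xi=0$ it is (S4), and at $\xi=\vartheta$ it is (S2).

By (1) we have $e_i\ge0$, so $f_i$ is convex in $x_i$. Hence (F1), with $C=A_i$, gives

$$x\in S(p)\iff -F_i(p,x)\in\partial\tilde q_i(x_i)\ \text{ for all }i.\tag{2}$$

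**Proposition 1.** *Under (S1)–(S4), $S(p)\ne\emptyset$ for every $p\in\mathcal B$.*

*Proof.* For $\vartheta$ in the compact interval $T(A)$, let $M(\vartheta)$ be the set of minimizers over $x\in A$ of

$$\sum_i\Big[c_i(x_i)+q_i(x_i)-\pi(\vartheta)x_i-\tfrac12\pi'(\vartheta)x_i^2\Big].$$

This function is continuous in $(\vartheta,x)$ and convex in $x$, so $M$ has nonempty convex values and a compact graph. Therefore the sets

$$\{\vartheta\mid T(x)\ge\vartheta\text{ for some }x\in M(\vartheta)\},\qquad\{\vartheta\mid T(x)\le\vartheta\text{ for some }x\in M(\vartheta)\}$$

are closed and cover $T(A)$. The first contains the left endpoint of $T(A)$ and the second the right one, so they have a common point $\vartheta$. Being convex, $M(\vartheta)$ then contains an $x$ with $T(x)=\vartheta$. The optimality conditions (F1) for the components of this $x$ are exactly those in (2). $\square$

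**Lemma 1.** *Assume (S1)–(S4). Let $(p,z)\in\mathcal B\times A$, let $h\in\mathbb R^l$ satisfy $H:=T(h)\ge0$, and put $I=\{i\mid h_i>0\}$. Then*

$$\sum_{i\in I}\nabla_xF_i(p,z)\,h\ \ge\ \mu(p,z)\sum_{i\in I}h_i\ \ge\ \tfrac12\,\mu(p,z)\,\|h\|_1 .$$

*Proof.* The second inequality holds because $\mu\ge0$ and $2\sum_{i\in I}h_i=\|h\|_1+H$. The first is trivial if $I=\emptyset$. Otherwise we use

$$\nabla_xF_i(p,z)\,h=d_ih_i-(\pi'+z_i\pi'')H.\tag{3}$$

If $I=\{i\}$, then $0\le H\le h_i$, and (3) equals $d_i(h_i-H)+e_iH\ge\mu h_i$.

If $I$ has at least two elements, then $\pi'\le0$ and (1) give

$$\sum_{i\in I}(\pi'+z_i\pi'')\le2\pi'+\Big(\sum_{i\in I}z_i\Big)\pi''\le0.$$

So the sum of (3) over $I$ is at least $\sum_{i\in I}d_ih_i\ge\mu\sum_{i\in I}h_i$. $\square$

## 4 Stability of the optimal strategies

**Theorem 1.** *Under (S1)–(S5), the mapping $S$ is single-valued on $\mathcal B$ and Lipschitzian on every compact set $K\subset\mathcal B$.*

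*Proof.* First, $e_i>0$ implies $d_i>0$. This is clear where $\pi'<0$. Where $\pi'=0$, the function $\pi'$ attains its maximum, so $\pi''=0$ and $d_i=e_i$. Thus $\mu$ has a positive minimum $\mu_K$ on $K\times A$. Since $F$ is continuously differentiable near this compact set, there is an $L$ such that

$$\|F(p,y)-F(r,y)\|_1\le L\|p-r\|\qquad\text{for all }p,r\in K,\ y\in A.$$

Let $p,r\in K$, $x\in S(p)$ and $y\in S(r)$. By symmetry we may assume $T(y)\ge T(x)$. Put

$$I=\{i\mid y_i>x_i\},\qquad G=\sum_{i\in I}F_i .$$

By (2) and (F2), $F_i(r,y)\le F_i(p,x)$ for $i\in I$, and so $G(r,y)\le G(p,x)$. Apply the mean value theorem to $G(p,\cdot)$ on the segment $[x,y]\subset A$, and Lemma 1 with $h=y-x$. This gives

$$\tfrac12\mu_K\|y-x\|_1\ \le\ G(p,y)-G(p,x)\ \le\ G(p,y)-G(r,y)\ \le\ L\|p-r\|.\tag{4}$$

For $r=p$ we obtain $y=x$, so $S(p)$ is a singleton by Proposition 1. For general $r$, (4) is the Lipschitz estimate, with modulus $2L/\mu_K$. $\square$

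This completes the proof of the main theorem. The same argument gives the result needed for the Stackelberg model, [7, Theorem 3]. Fix $p\in\mathcal B$. For $u\in A_1$, let $Z(u)$ be the set of equilibria of firms $2,\dots,l$ when the first firm produces $u$.

**Theorem 2.** *Under (S1)–(S5), $Z$ is single-valued and Lipschitzian on $A_1$.*

*Proof.* The assumptions persist when $A_1$ is replaced by $\{u\}$, so $Z(u)$ is a singleton by Theorem 1. For $u,v\in A_1$ put $x=(u,Z(u))$, $y=(u,Z(v))$ and $w=(v,Z(v))$. Exchanging $u$ and $v$ if necessary, assume $T(y)\ge T(x)$.

Define $I$ and $G$ as before. Since $1\notin I$, (F2) gives $G(p,w)\le G(p,x)$. With $K=\{p\}$ we get, as in (4),

$$\tfrac12\mu_K\|Z(v)-Z(u)\|_1\le G(p,y)-G(p,w)\le L_1|u-v|,$$

where $L_1$ is a Lipschitz modulus of $F(p,\cdot)$ on $A$ in the norm $\|\cdot\|_1$. $\square$

If (S5) fails somewhere, the conclusion still holds near every parameter which has a nondegenerate equilibrium.

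**Proposition 2.** *Assume (S1)–(S4). Let $\bar p\in\mathcal B$, $\bar x\in S(\bar p)$ and $e_i(\bar p,\bar x)>0$ for all $i$. Then $S$ is single-valued and Lipschitzian on a neighborhood of $\bar p$.*

*Proof.* As above, $\mu(\bar p,\bar x)>0$. Choose $\varepsilon,\mu_0>0$ and a compact neighborhood $K\subset\mathcal B$ of $\bar p$ such that $\mu\ge\mu_0$ on $K\times V$, where $V=\{z\in A\mid\|z-\bar x\|_1\le2\varepsilon\}$. Measure distances in $A$ by $\|\cdot\|_1$, and put $\tau=\varepsilon/(\varepsilon+\operatorname{diam}A)$.

Suppose that one of the equilibria $x,y$ in the proof of Theorem 1 lies within $\varepsilon$ of $\bar x$. Then at least the fraction $\tau$ of the segment $[x,y]$ lies in $V$, and $\mu\ge0$ on the rest. Integrating the inequality of Lemma 1 along the segment yields (4) with $\tau\mu_0$ in place of $\mu_K$.

Comparison with $\bar x$ now shows that, for parameters close to $\bar p$, all equilibria lie within $\varepsilon$ of $\bar x$. The estimate therefore applies to any two of them, and Proposition 1 finishes the proof. $\square$

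**Remark 1.** The classical argument, cf. [2], assumes that $\nabla_xF$ is positive definite on $\mathcal B\times A$. It uses $G=\sum_i(y_i-x_i)F_i$, and the chain (4) becomes

$$\sigma\|y-x\|_1^2\le L\|p-r\|\,\|y-x\|_1$$

with some $\sigma>0$. This estimate does not need (S4), but it leaves the work in the verification of positive definiteness. Weights $0$ and $1$ reduce that work to the sign condition (1). They also succeed in markets where $F$ is not monotone (Example 4).

## 5 The role of the assumptions

### 5.1 Verification and necessity

Given (S2), assumption (S4) is automatic in two standard situations.

- If $\pi\ge0$ on $(0,\infty)$, then the tangent at $\vartheta$ to the concave revenue function is nonnegative on $(0,\infty)$, and hence at $0$. Its value at $0$ is $-\vartheta^2\pi'(\vartheta)$.
- If $\pi$ is convex, then $2\pi'\le-\vartheta\pi''\le0$. If $\pi$ is strictly convex, then $\pi'$ is moreover strictly increasing, so $\pi'<0$.

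Given (S1)–(S4), assumption (S5) holds by (1) whenever all $c_i''$ are positive.

If $\pi'<0$, then (1) is strict for $\xi<\vartheta$, so $e_i(p,x)$ can vanish only when firm $i$ is the sole producer. In this case (S5) holds as soon as two of the intervals $A_i$ exclude $0$. Moreover, by Proposition 2, under (S1)–(S3) and $\pi'<0$ the assertion of [7, Theorem 2] holds near every parameter which admits an equilibrium with at least two producing firms.

Finally, (S5) is necessary, for every firm which has a choice, if the conclusion is to hold for all unit input costs and all costs of change considered in [7].

**Proposition 3.** *Assume (S1)–(S4). Let $e_i(\bar p,\bar x)=0$ for some $(\bar p,\bar x)\in\mathcal B\times A$ and some $i$ such that $A_i$ is not a singleton. Add $b_jx_j$ to each cost $c_j$ and regard $b\in\mathbb R^l$ as a further parameter. Then there are costs of change $\beta_j|x_j-a_j|$ for which the solution mapping is not a single-valued, locally Lipschitzian function of $(p,b)$.*

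*Proof.* Take $a=\bar x$, $\beta_i=0$, $\beta_j=1$ for $j\ne i$, and $\bar b=-F(\bar p,\bar x)$. By (2), $\bar x$ is an equilibrium for $(\bar p,\bar b)$.

Let $x\in A$ differ from $\bar x$ only in the $i$th component. Put $b_i=-F_i(\bar p,x)$ and $b_j=\bar b_j$ for $j\ne i$. If $x$ is close to $\bar x$, then $|F_j(\bar p,x)+b_j|\le1$ for $j\neq i$, so $x$ is an equilibrium for $(\bar p,b)$. However, $e_i(\bar p,\bar x)=0$ gives $\|b-\bar b\|=o(\|x-\bar x\|_1)$, which excludes a Lipschitz estimate. $\square$

### 5.2 Academic examples

**Example 1** ((S1)–(S4) do not suffice). Let $l=2$, $\pi(\vartheta)=1/\vartheta$, $A_1=[1,2]$, $A_2=[0,1]$ and

$$c_1=px_1\ \ (0<p<2),\qquad c_2=2x_2,\qquad q_1=|x_1-2|,\qquad q_2=0.$$

Since $F_2=2-x_1/T^2\ge1$ on $A$, the second firm always chooses $x_2=0$. The first firm then minimizes $(p-1)x_1+1$, so

$$S(p)=\begin{cases}\{(2,0)\}&\text{if }p<1,\\ [1,2]\times\{0\}&\text{if }p=1,\\ \{(1,0)\}&\text{if }p>1.\end{cases}$$

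Thus [7, Theorem 2] fails as printed, even for a positive, strictly decreasing and strictly convex $\pi$.

**Example 2** ((S4) cannot be dropped). Let $l=3$, $\pi(\vartheta)=-9/\vartheta$, $c_i=-2\ln x_i$, $q_i=0$ and $A_i=[1,1+\varepsilon]$. At $(1,1,1)$ one has $e_i=2/3$, so (S1)–(S3) and (S5) hold for small $\varepsilon>0$. Yet $F_i(t,t,t)=-2/t+3/t-1/t=0$, and so every $(t,t,t)\in A$ is an equilibrium.

**Example 3** (the Lipschitz property is only local). Let $l=1$, $A_1=[1,2]$, $c_1=q_1=0$ and $\pi(p,\vartheta)=2+2\sqrt p-\vartheta$ for $0<p<1$. Then (S1)–(S5) hold, but $S(p)=1+\sqrt p$ is not Lipschitzian on the whole interval $(0,1)$.

**Example 4** (Theorem 1 covers nonmonotone markets). Let $l=2$, $\pi(\vartheta)=1-\vartheta^9/9$, $c_i=0$, $A_1=[\frac12,1]$ and $A_2=[0,\frac14]$. Then (S1)–(S5) hold, with $e_i=2T^8+8x_iT^7$. At $x=(1,0)$, however,

$$\nabla_xF=\begin{bmatrix}10&9\\1&2\end{bmatrix},$$

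and the feasible direction $h=(-1,2)$ gives $\langle h,\nabla_xF\,h\rangle=-2$. So $F$ is not monotone on $A$, and neither the proof in [7] nor the argument of Remark 1 applies.

## Conclusion

For a nonincreasing inverse demand function and under the nondegeneracy condition (S5), uniqueness and local Lipschitz stability in the market of [7] both follow from the single chain of inequalities (4). Existence follows from the connectedness of an interval. The costs of change enter only through their convexity. The argument relies on each firm choosing a scalar production, so it does not address several commodities or the general variational inequalities of [7, Section 3].
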